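# A Randomized Jacobi Iteration for Independent Component Analysis With a Global Bound on the Number of Rotations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Independent component analysis (ICA) is often performed by Jacobi iterations, which maximize a kurtosis contrast one plane rotation at a time. This brief asks how many rotations are needed to reach the true separator. It treats $N$ real prewhitened sources with exact cumulants and nonzero kurtoses whose moduli have a bounded ratio. We first show that the weighted-kurtosis iteration of Zarzoso, Comon, and Phlypo is not globally convergent for all admissible weights. With equal weights, it can need at least order $\sqrt N$ sweeps even if its angles are slightly perturbed. We then study a variant that puts all the weight on one output at a time, draws its partners at random, damps the angles, and adds an arbitrarily small dither. From every starting point, with high probability, this variant separates all the sources at the cost of polylogarithmically many sweeps when the kurtoses share a sign. This is optimal up to the logarithmic factor. For arbitrary signs, the bound is multiplied by $\sqrt N$. The proof shows that a trajectory making little progress carries too little information to cancel all the unstable directions of a saddle point.**

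***Index Terms*—Blind source separation, contrast functions, global convergence, independent component analysis (ICA), Jacobi optimization, kurtosis, saddle points.**

## I. Introduction

Let $\mathbf s\in\mathbb R^N$ collect independent standardized sources. Their prewhitened mixture is

$$\mathbf z=\mathbf Q\mathbf s \tag{1}$$

with $\mathbf Q$ orthogonal and unknown. One looks for an orthogonal separator $\mathbf F$ whose outputs $\mathbf y=\mathbf F\mathbf z$ are the sources. Following Comon [3], $\mathbf F$ is commonly built from plane rotations, each computed from the fourth-order cumulants of two current outputs. We measure cost in *sweeps* of $N(N-1)/2$ rotations. The empirical rule of [3] allows about $1+\sqrt N$ sweeps.

Zarzoso, Comon, and Phlypo [13] applied this scheme to a weighted sum of output kurtoses. They showed that a whole family of weights leads to the same sorted separator. They left open the global convergence of the iteration and its extension to the extraction of one source.

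The convergence theorems for Jacobi-type tensor methods [8]–[10] give stationary points, which need not separate the sources. Spurious local maxima are known to be absent for a single output [4], and for equal weights with equal kurtoses [7]. These facts do not bound the time spent near saddle points. Randomized coordinate methods avoid strict saddles asymptotically [2]. The bounds for perturbed gradient methods [5], [6] are polynomial in curvature parameters that here deteriorate polynomially with $N$. Tensor power iterations are fast from random starts [1], but they are not pairwise methods. To our knowledge, no global bound was available on the number of rotations that a kurtosis-based Jacobi iteration needs to separate $N$ sources.

This brief shows that the freedom in the weights matters for this question. Some admissible weights trap the iteration, and equal weights can be polynomially slow (Section III). With extremely unbalanced weights, a damped and randomized iteration converges from every start, with nearly optimal cost when the kurtoses share a sign (Section IV). Its first stage extracts a single source. The main tool is a bound on the progress made near a saddle point (Section V).

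## II. Preliminaries and Assumptions

Let $\kappa_k$ be the kurtosis of source $k$, and let $\mathbf G=\mathbf F\mathbf Q$ have rows $g_i$. Output $i$ has kurtosis

$$\mu_i=f(g_i),\qquad f(g)=\sum_k\kappa_kg_k^4 .$$

The contrast of [13] is

$$\Psi_\alpha(\mathbf G)=\sum_i\alpha_i\mu_i . \tag{2}$$

We call the weights *admissible* if $\alpha_i$ is a strictly increasing function of $\kappa_i$ that vanishes at zero, as required in [13]. A rotation by $\theta$ replaces two rows $(g,u)$ by $(g\cos\theta+u\sin\theta,\ u\cos\theta-g\sin\theta)$. The *plain iteration* applies to each visited pair an angle that maximizes (2) globally. Cumulants and arithmetic are exact throughout.

*1) First Assumption (H1):* The kurtoses are nonzero, and $\max_k|\kappa_k|\le R\min_k|\kappa_k|$.

*2) Second Assumption (H2):* The kurtoses all have the same sign.

Assumption H2 is used only where it is mentioned.

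## III. Limits of the Plain Iteration

*Proposition 1:* For every sufficiently large $N$, there are distinct kurtoses, exactly one of them negative, and admissible weights with the following property. From a nonempty open set of starting matrices, and for any order of the pairs, no output of the plain iteration ever draws more than $2/3$ of its power from the source of negative kurtosis.

Part A of the Appendix gives the proof. Thus the convergence question of [13], taken over all admissible weights, has a negative answer. The next statement concerns the case in which every local maximum separates the sources [7].

*Proposition 2:* Let all weights and kurtoses equal one, let $N$ be large, and start from $\mathbf G_0=\mathbf I-\frac2N\mathbf 1\mathbf 1^T$. Visit each pair once per sweep. At each visit, apply the maximizing angle in $[-\pi/4,\pi/4]$ plus an arbitrary perturbation of size at most $N^{-4}$. For an absolute constant $c>0$, the iterates of the first $c\sqrt N$ sweeps stay at Frobenius distance at least one from every signed permutation matrix.

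This is proven in part B of the Appendix. In both examples, a reflection is spread over many outputs of comparable weight. Giving priority to one output removes this obstacle.

## IV. Contrast Optimization With Unbalanced Weights

We use the two-signal contrast with weights $(\pm1,0)$, the limit of increasingly unbalanced weights. Restricting the pairs to those containing the wanted outputs is an idea of [14]; see also [10]. Proximal damping of Jacobi angles comes from [9].

Fix a damping factor $\eta\in(0,1]$ and a dither level $\sigma>0$, and put $\Lambda=\log(1/\sigma)$. The rows $i=1,\dots,N-1$ are treated in turn. Row $i$ is the *leader*, and the $n=N-i$ later rows are its *partners*. The following *round* is repeated until the test in its last step succeeds.

1. Set $\nu=\eta|\mu_i|$.
2. Rotate the leader once with each partner. The sines of these angles are independent and uniform on $[-\sigma,\sigma]$.
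3. Perform $\lceil\Lambda^9\rceil$ blocks of $\lceil4\Lambda\rceil n$ steps. At each step, draw a partner uniformly and independently. Rotate the leader with it by an angle $\theta\in[-\pi/2,\pi/2]$ that maximizes
$$|\mu_i(\theta)|-2\nu\sin^2\theta . \tag{3}$$
4. Accept the leader if
$$\sum_{j>i}\mathrm{Cum}\{y_i,y_i,y_i,y_j\}^2\le\sigma\mu_i^2,\qquad \Big|\sum_{j>i}\mathrm{Cum}\{y_i,y_i,y_j,y_j\}\Big|\le\frac{|\mu_i|}2 . \tag{4}$$

Ties are broken by any fixed measurable rule. For each sign of the weight, (3) is the rational function [13, eq. (6)] with $2\nu$ subtracted from two coefficients. It is therefore maximized by solving a quartic. No knowledge of the source kurtoses or of their signs is used.

*Theorem 1:* Assume H1. There are an absolute constant $C$ and a constant $\sigma_0=\sigma_0(R,\eta)>0$ such that the following holds for $N\ge2$, $0<\sigma\le\sigma_0N^{-10}$, and every orthogonal starting matrix $\mathbf G$. With probability at least $1-\sigma$, the iteration stops after at most

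- $N^2\Lambda^C$ rotations under H2;
- $N^{5/2}\Lambda^C$ rotations for arbitrary kurtosis signs.

On the same event, the first output is accepted after at most $N\Lambda^C$ or $N^{3/2}\Lambda^C$ rotations, respectively. Whenever the iteration stops, there is a permutation $\pi$ such that $G_{i\pi(i)}^2\ge1-\sqrt\sigma$ for all $i$.

The proof occupies parts C–G of the Appendix. For $\sigma=\sigma_0N^{-10}$ and fixed $R,\eta$, the two costs are $O(\log^CN)$ and $O(\sqrt N\log^CN)$ sweeps.

If the kurtosis gaps exceed $6\sqrt\sigma\max_k|\kappa_k|$, sorting the final outputs by kurtosis identifies $\pi$. One then obtains the permutation-free separator of [13] to the stated accuracy.

The first bound is optimal up to the factor $\Lambda^C$. Indeed, products of $m\le N^2$ rotations are covered by $\sigma^{-O(m)}$ balls of radius $\sigma$. The separators in one ball reach the stated accuracy only for a set of matrices $\mathbf Q$ of Haar measure at most $2^NN!\,\sigma^{\Omega(N^2)}$. Most mixtures therefore require order $N^2$ rotations.

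## V. Progress in One Round

Theorem 1 rests on the following statement. Here $C_0$ is a sufficiently large absolute constant, $\varepsilon=\Lambda^{-C_0}$, and

$$\delta=\varepsilon^4\ \text{ under H2},\qquad \delta=\varepsilon^4/\sqrt N\ \text{ otherwise}.$$

*Proposition 3:* Under the assumptions of Theorem 1, suppose that a round starts with $|\mu_i|\ge N^{-2}/200$. Given the past, with probability at least $1/2$, the round either accepts the leader or multiplies $|\mu_i|$ by more than $1+\delta$.

The difficult case is a leader near a saddle point that mixes many sources, say $m$ of them. The quadratic approximation there is uniformly accurate only within a distance of order $m^{-1/2}$. Leaving that neighborhood secures a relative gain of order $1/m$, which is too small. The proof must therefore follow trajectories in which some coordinates behave nonlinearly and act on all the others.

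We attach to each trajectory of small gain a label that describes this nonlinear behavior with far fewer than $m$ numbers. Two trajectories with the same label must separate exponentially if their dithers differ along one of the roughly $m$ unstable directions. Each label thus accounts for a very small set of dithers, and there are too few labels to make up for this.

Comparing two perturbed trajectories is the method of [6]. Weighing information against instability is the principle of the data-rate theorem in control [11]. The short labels are what is new here.

## VI. Conclusion

The plain weighted-kurtosis iteration can be trapped, and it can be slow even when it has no spurious local maximum. A damped and randomized iteration with unbalanced weights reaches the true separator from every start. For kurtoses of one sign and bounded ratio, its number of rotations is optimal up to logarithmic factors.

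The constants and logarithmic exponents have not been optimized, and no practical speedup is claimed. Sampling errors and complex signals are not covered. It remains open whether the factor $\sqrt N$ for mixed signs can be removed, and whether the damping is needed.

## Appendix

### A. Proof of Proposition 1

Put $m=N-1$ and use indices $0,\dots,m$. We begin with the limiting parameters $\alpha=(0,1,\dots,1)$ and $\kappa=(-K,1,\dots,1)$. Let $u=m^{-1/2}(0,1,\dots,1)^T$ and $(c,s)=(-4/5,3/5)$. Define $\mathbf G_*$ by

$$\mathbf G_*u=cu-se_0,\qquad \mathbf G_*e_0=su+ce_0,$$

and as the identity on $W=\{u,e_0\}^\perp$. With $t=(1-c)/m$, set

$$d=(1-t)^3-(m-1)t^3,\qquad d'=(1-t)^3+t^3,\qquad K=-\frac{md}{cs^2}.$$

Then $d,d'\to1$ as $m\to\infty$, and $K>0$.

Let $D_{ik}=\alpha_i\kappa_kG_{*ik}^3$. We have $\mathbf Du=du$, $\mathbf De_0=(ds/c)u$, and $\mathbf D=d'\mathbf I$ on $W$. Hence

$$\mathbf D\mathbf G_*^T=d'\mathbf I_W+(d/c)uu^T$$

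is symmetric, so $\mathbf G_*$ is stationary. For skew-symmetric $\Omega$, one quarter of the second derivative of $\Psi_\alpha(e^{\tau\Omega}\mathbf G_*)$ at $\tau=0$ is

$$3\sum_{ik}\alpha_i\kappa_kG_{*ik}^2(\Omega\mathbf G_*)_{ik}^2-\mathrm{tr}(\mathbf D\mathbf G_*^T\Omega\Omega^T).$$

Write $\Omega u=x-\omega e_0$ and $\Omega e_0=z+\omega u$ with $x,z\in W$, and let $\Omega_W$ be the compression of $\Omega$ to $W$. The terms with $k=0$ contribute $(3d/c)(\|sx+cz\|^2+c^2\omega^2)$. Those with $k\ge1$ contribute $O(\|\Omega\|_F^2/m)$, because $\Omega_{ii}=0$ and $(\mathbf G_*-\mathbf I)e_k=m^{-1/2}((c-1)u-se_0)$. The whole expression is therefore

$$-\|\Omega_W\|_F^2-1.1\|x\|^2+3.6\langle x,z\rangle-3.4\|z\|^2-1.15\,\omega^2+O(\|\Omega\|_F^2/m).$$

Since $1.1\times3.4>1.8^2$, the point $\mathbf G_*$ is a strict local maximum for large $m$.

Now consider finite rotations. For two rows of weight one, the pair contrast tends in $C^2$ to $2(\cos^4\theta+\sin^4\theta)$. It has period $\pi/2$ and is stationary at zero. Its maximizers are thus exactly the multiples of $\pi/2$.

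For a pair $(i,0)$, the contrast is a function tending in $C^2$ to $\cos^4\theta$, minus $K(sm^{-1/2}\cos\theta+c\sin\theta)^4$. The subtracted term is nonnegative, is $o(1)$ at zero, and is convex on a fixed neighborhood of zero. So zero is the only maximizer modulo $\pi$.

Consequently, every step preserves the finite set $\mathcal O$ obtained from $\mathbf G_*$ by changing row signs and permuting rows $1,\dots,m$. Take a small compact neighborhood $\mathcal U$ of $\mathcal O$ on which $\Psi_\alpha$ is maximal only at $\mathcal O$. Maximizing angles are upper semicontinuous. Hence, for all nearby parameters, steps from a smaller open neighborhood $\mathcal U'$ land in $\mathcal U$.

Choose a level $\ell<\Psi_\alpha(\mathbf G_*)$ that exceeds the maximum of $\Psi_\alpha$ on $\mathcal U\setminus\mathcal U'$. For nearby parameters, the set $\{\mathbf G\in\mathcal U:\Psi_\alpha(\mathbf G)>\ell\}$ has nonempty interior and lies in $\mathcal U'$. It is therefore invariant. On it $\max_iG_{i0}^2<2/3$, since $c^2=0.64$.

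Finally, choose the nearby parameters with $\alpha_0<0$, and with the positive weights and kurtoses distinct and in the same order. These weights are admissible. A common positive rescaling of the kurtoses leaves the iteration unchanged and makes them all exceed $-2$, so they are realizable. □

### B. Proof of Proposition 2

Here $C$ denotes absolute constants. Put $Y=\|\mathbf G-\mathbf G_0\|_F^2$ and $x_i=1-G_{ii}=\frac12\|g_i-e_i\|^2$. Since $\det\mathbf G=-1$, we have $\sum_ix_i\ge2$. Also,

$$\mu_i\le G_{ii}^4+(1-G_{ii}^2)^2\le1-4x_i+10x_i^2,\qquad \sum_ix_i^2\le 32/N+2Y^2 .$$

As $\Psi_\alpha(\mathbf G_0)\ge N-8$, the total gain in contrast is at most $320/N+20Y^2$.

Let $\Theta$ be the sum of the squared angles applied so far, within $m\le c\sqrt N$ sweeps. Write the rotations as $\mathbf I+\mathbf E_t$, and let $\mathbf A=\sum_t|\mathbf E_t|$ entrywise. Their product differs from $\mathbf I$ by at most $\sum_{k\ge1}\mathbf A^k$ entrywise, and $\|\mathbf A\|_F\le\sqrt{2m\Theta}+\Theta$. Thus $Y\le Cm\Theta$ whenever $m\Theta$ is small.

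Suppose inductively that $\Theta\le C_1/N$, so that $Y\le CC_1c/\sqrt N$. The next pair contrast has the form $a+b\cos4(\theta-\theta_0)$, where $b=1/2+o(1)$ and $\theta_0^2\le C(Y+1/N)$. After this step, the new value of $Y$ satisfies $Y'\le C(Y+1/N)$.

Each maximizing rotation so far has gained at least a constant times its squared angle. The perturbations have changed the contrast by $O(1/N)$ in total. Hence the new sum is at most $C(1/N+Y'^2)$. This is at most $C_1/N$ if $C_1$ is large and then $c$ is small.

So $Y=o(1)$ throughout. The distance from $\mathbf G_0$ to any signed permutation matrix is at least $\sqrt2-o(1)$. □

### C. Single Steps and the Acceptance Test

From now on, rescale so that $1\le|\kappa_k|\le R$. Constants $C,c$ may depend on $R$ and $\eta$. We write $A\lesssim B$ for $A\le\Lambda^{O(1)}B$, where the exponent is absolute and independent of $C_0$. The constant $C_0$ is chosen large compared with these finitely many exponents. Then $\sigma_0$ is chosen small, which makes $\Lambda$ large.

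Let $g$ be the leader and $u_j$ its partners. Let $P$ be the orthogonal projection on their joint span $\mathcal V$, and put $\Pi=P-gg^T$. Define $v(g)=(\kappa_kg_k^3)_k$ and $p_j=\langle v(g),u_j\rangle$. The first sum in (4) is $\|p\|^2=\|Pv\|^2-f^2$.

Consider a step (3), with leader kurtosis $f$ before it and $f^+$ after it. The trigonometric polynomial $h(\theta)=\mu_i(\theta)$ has degree four, and optimality gives $B:=\max|h|\le|f^+|+2\nu$. Bernstein's inequality gives $|h'|\le4B$ and $|h''|\le16B$. Hence

$$|f^+|\ge|f|+4|p_j|\tau-(8B+2\nu)\tau^2\qquad\text{for all }\tau\ge0 .$$

Comparing with the angle zero, and optimizing over $\tau$, we obtain

$$|f^+|\ge|f|+2\nu\sin^2\theta,\qquad p_j^2\le(|f^+|-|f|)(2|f^+|+5\nu). \tag{5}$$

*Lemma 1:* While row $i$ is the leader, there is a set $K$ of $n+1$ sources such that $P_{kk}\le4\sigma$ for $k\notin K$. If the leader is accepted, some $k\in K$ satisfies $g_k^2\ge1-\sqrt\sigma$ and $\Pi_{kk}\le4\sigma$.

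*Proof:* The first claim is trivial for $i=1$. The second claim implies the first for row $i+1$. So assume the first claim, and let $P_K$ be the coordinate projection on $K$. Then $\|P-P_K\|_F^2=2\sum_{k\notin K}P_{kk}\le8N\sigma$. Since $\|v\|^2\ge\sum_kg_k^6\ge N^{-2}$, every unit vector $g\in\mathcal V$ satisfies

$$\|(I-P)v(g)\|\le C\sqrt{N\sigma},\qquad \|Pv(g)\|\ge1/(2N). \tag{6}$$

If (4) holds, then $|f|\ge1/(4N)$. The vector $r=v/f-g$ has entries $g_k(\kappa_kg_k^2/f-1)$ and norm at most $C\sqrt{N^3\sigma}$.

Let $S$ be the set of $k$ with $|\kappa_kg_k^2/f-1|\le1/10$. On $S$ we have $|g_k|\ge c/\sqrt N$, so $S\subset K$. Off $S$ we have $|g_k|\le10|r_k|$. Therefore

$$\sum_k\big|\kappa_kg_k^2/f-1_S(k)\big|\le CN\|r\| .$$

The second sum in (4), divided by $f$, equals $\sum_k(\kappa_kg_k^2/f)P_{kk}-1$. It is thus within $1/4$ of $|S|-1$. So $S=\{k\}$, and $1-g_k^2\le100\|r\|^2\le\sqrt\sigma$. Finally,

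$$|\kappa_kg_k^3|\,\|\Pi e_k\|\le\|p\|+R(1-g_k^2)^{3/2}\le\sqrt\sigma|f|+R\sigma^{3/4},$$

which gives $\|\Pi e_k\|\le2\sqrt\sigma$. □

### D. Trajectories of Small Gain

Fix the state at the start of a round as in Proposition 3. From here on, $g_t$ is the leader after $t$ rotations of this round, $0\le t\le M$. Times $1,\dots,n$ form the dither. Put

$$\chi=1/|f(g_0)|,\quad a_k=\kappa_k/f(g_0),\quad F(g)=\sum_ka_kg_k^4,\quad r(g)=(a_kg_k^3-g_k)_k .$$

Then $\chi\le|a_k|\le R\chi$. We also divide $p$ by $f(g_0)$, so that (5) holds for $F$ with $\nu=\eta$.

Call the partner sequence *regular* if each block visits each partner at least once and at most $30\Lambda$ times. By Chernoff's bound, this has probability at least $9/10$. Call the round *quiet* if $|F(g_M)|\le1+\delta$.

The dither changes $F$ by at most $CN^3\sigma\le\delta$. By (5), a quiet round therefore satisfies

$$\sum_t\sin^2\theta_t\le C\delta,\qquad |F(g_t)-1|\le\delta\ \text{ for all }t. \tag{7}$$

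The sign of $F$ cannot change, because the angles are small and $|h'|\le16$ in these units.

For a real sequence $y_0,\dots,y_M$, define

$$\|y\|_{\rm var}=\max_t|y_t|+\max_{\tau_0<\tau_1<\cdots}\Big(\sum_l|y_{\tau_l}-y_{\tau_{l-1}}|^2\Big)^{1/2}.$$

For an interval $I=(\tau,t]$, write $y(I)=y_t-y_\tau$. The next lemma collects discrete forms of classical estimates of Young [12] and of Rademacher and Menshov.

*Lemma 2:* We have $\|yz\|_{\rm var}\le\|y\|_{\rm var}\|z\|_{\rm var}$ and

$$\Big|\sum_ty_t(z_t-z_{t-1})\Big|\le C\Lambda\|y\|_{\rm var}\|z\|_{\rm var}. \tag{8}$$

If $z_0=0$, then

$$\|z\|_{\rm var}^2\le C\Lambda\sum_{I\text{ dyadic}}z(I)^2. \tag{9}$$

*Proof:* The first claim follows from the product rule for increments. Note that $\log M\le\Lambda$. For (8), split $y_t-y_0$ into dyadic increments according to the binary expansion of $t$. The times that use a given dyadic interval form an interval, and these intervals are disjoint at each scale. Apply the Cauchy–Schwarz inequality at each scale. For (9), split each interval of a partition into $O(\Lambda)$ dyadic intervals. □

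Let $w_t$ be the value, *at the start of the round*, of the partner used at time $t$. For $x\in\mathbb R^M$, put $Z_t(x)=\sum_{\tau\le t}x_\tau w_\tau$. We denote the $k$th coordinate path of a vector path by a superscript, as in $Z^k(x)$. If the support of $x$ contains at most $\ell$ visits to each partner, then (9) and orthonormality give

$$\sum_k\|Z^k(x)\|_{\rm var}^2\le C\Lambda^2\ell\,\|x\|^2. \tag{10}$$

For a regular sequence, one can always take $\ell\lesssim1$.

Write $\tau\preceq t$ if $\tau\le t$ and both times use the same partner. Write $\tau\prec t$ if, in addition, $\tau\ne t$. Define

$$\beta_t=\prod_{\tau\preceq t}\cos\theta_\tau,\qquad \bar\beta_t=\prod_{\tau\prec t}\cos\theta_\tau,\qquad \phi_t=\bar\beta_t\sin\theta_t,\qquad b_t=\frac{\phi_t}{\bar\beta_t\beta_t}.$$

Then $\omega_t^2:=\sum_{\tau\preceq t}\phi_\tau^2=1-\beta_t^2$, so all these quantities are smooth functions of $\phi$ near zero. By induction, the partner just after step $t$ is

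$$u_t=\beta_t\Big(w_t-\sum_{\tau\preceq t}b_\tau g_{\tau-1}\Big). \tag{11}$$

The leader is $g_t=g_0+Z_t(\phi)+\Gamma_t$, where $\Gamma_0=0$ and

$$\Gamma_t-\Gamma_{t-1}=-(1-\beta_t/\bar\beta_t)\,g_{t-1}-\phi_t\sum_{\tau\prec t}b_\tau g_{\tau-1}. \tag{12}$$

In a quiet regular round, the coefficients in (12) have total modulus $\lesssim\omega_t^2$, and $\sum_t\omega_t^2\lesssim\delta$. Put $X_k=\|g^k-g_{0k}\|_{\rm var}$. Then $\|\Gamma^k\|_{\rm var}\lesssim\delta(|g_{0k}|+X_k)$. Together with (7) and (10), this yields

$$\sum_kX_k^2\le\Lambda^{C_1}\delta \tag{13}$$

for an absolute constant $C_1$. A quiet regular round therefore stays in

$$\mathcal B=\{g\in\mathcal V:\ \|g\|=1,\ \|g-g_0\|^2\le\Lambda^{C_1}\delta,\ |F(g)-1|\le\delta\}.$$

### E. Proof of Proposition 3

It suffices to show that the round is regular, quiet, and not accepted with probability at most $1/10$. We distinguish three cases, which depend only on the starting state.

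*Case 1) Every $g\in\mathcal B$ has $\|p\|^2>\varepsilon^4$.* By (5), a step from $\mathcal B$ increases $|F|$ by at least $\min(p_j^2/9,\delta)$. The mean of this quantity over $j$ is at least $\delta/(9n)$. The gains, each truncated at $\delta$, add up to at most $3\delta$ until the exit from $\mathcal B$. So the expected number of steps (3) taken from $\mathcal B$ before the exit is at most $27n$. Markov's inequality concludes.

In the other cases, some $g_*\in\mathcal B$ has $\|p\|^2\le\varepsilon^4$. By (6), $\|r(g_*)\|\le C\varepsilon^2$. Define

$$S=\{k:\ 2/3\le a_kg_{0k}^2\le2\}.$$

If $|a_kg_{*k}^2-1|\le1/10$ and $|g_{0k}-g_{*k}|\le|g_{*k}|/10$, then $k\in S$. Hence $|g_{0k}|\le10|r_k(g_*)|+11|g_{0k}-g_{*k}|$ off $S$. It follows that

$$\sum_{k\notin S}g_{0k}^2\lesssim\varepsilon^4,\qquad \chi/3\le|S|\le N. \tag{14}$$

Moreover, $S\subset K$ by Lemma 1.

Put $|x|_4=(\sum_k|a_k|x_k^4)^{1/4}$. We claim that $|g-g_*|_4\lesssim\varepsilon$ on $\mathcal B$. Under H2, all $a_k$ are positive. The inequality $x^4-y^4-4y^3(x-y)\ge(x-y)^4/3$ then gives

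$$\tfrac13|g-g_*|_4^4\le F(g)-F(g_*)-4\langle r(g_*),g-g_*\rangle+2\|g-g_*\|^2\lesssim\varepsilon^4 .$$

For arbitrary signs, $|g-g_*|_4^4\le R\chi\|g-g_*\|^4\lesssim N\delta^2\le\varepsilon^4$. This is the only place where the two values of $\delta$ are distinguished.

Since $|g_*|_4^4\le\|r(g_*)+g_*\|\le2$, Hölder's inequality now gives

$$|g|_4\le2,\qquad |\langle r(g),g'\rangle|\lesssim\varepsilon\qquad(g,g'\in\mathcal B). \tag{15}$$

*Case 2) $|S|=1$.* Here $|a_k|\le3R$, and $g_0$ is close to a signed coordinate vector. Take a cap of small constant radius around $g_0$ in the unit sphere of $\mathcal V$. On this cap, the second derivative of $F$ along a geodesic with unit tangent $u$ is $12\sum_ka_kg_k^2u_k^2-4F\in[-5,-3]$.

Let $F^*$ be the maximum of $F$ on the cap. Then $c\|p\|^2\le F^*-F\le C\|p\|^2$ on $\mathcal B$. By (5), each step (3) gains at least $cp_j^2$. So each such step multiplies the expectation of

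$$(F^*-F(g_t))\,1\{g_0,\dots,g_t\in\mathcal B\}$$

by at most $1-c/n$. By Markov's inequality, the probability of staying in $\mathcal B$ and failing the first test in (4) is at most $C\sigma^{-1}e^{-c\Lambda^{10}}<1/10$.

The second test holds throughout $\mathcal B$. Indeed, for $S=\{k\}$, its normalized left side is $|\sum_la_lg_l^2\Pi_{ll}|\le C(1-g_k^2)$.

*Case 3) $|S|\ge2$.* This case is settled by Lemma 3 below. □

### F. Escape From a Saddle Point

*Lemma 3:* In Case 3, fix any regular partner sequence. The probability over the dither that the round is quiet is at most $1/10$.

*Proof:* A run is determined by $(\phi_1,\dots,\phi_n)$, which is uniform on $[-\sigma,\sigma]^n$. Let

$$H=\mathrm{diag}\big(3a_kg_{0k}^2\,1_S(k)-1\big).$$

Its diagonal entries lie in $[1,5]$ on $S$ and equal $-1$ elsewhere. Let $t_m$ be the last time of block $m$, with $t_0=n$ and $0\le m\le L=\lceil\Lambda^9\rceil$.

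For $x\in\mathbb R^M$, let $x^{[m]}$ be its restriction to times $t\le t_m$, and let $A_mx$ be its restriction to $n<t\le t_m$. Define $B_mx$ as follows. If $t$ is the first visit to a partner in block $m$, then

$$(B_mx)_t=\langle P_SZ_{t_{m-1}}(x),w_t\rangle,$$

where $P_S$ is the coordinate projection on $S$. All other entries are zero, and $B_0=0$. These three linear maps depend only on $x^{[m]}$ and have norms $\lesssim1$.

*Step 1) Labels.* For a quiet run, put

$$J_k=\Big\lfloor\varepsilon^{-1}|a_k|\big(X_k^2+X_k|g_{0k}|+g_{0k}^2\,1\{k\notin S\}\big)\Big\rfloor,\qquad \lambda_k=\varepsilon J_k .$$

By (13) and (14), $\sum_kJ_k\lesssim\varepsilon\chi$. Also,

$$|a_k|g_{tk}^2\le C(1+\lambda_k),\qquad |3a_kg_{tk}^2-1-H_{kk}|\le C(\varepsilon+\lambda_k). \tag{16}$$

Define the positive semidefinite quadratic forms

$$\mathcal Q(x)=\sum_k\lambda_k\sum_{I\text{ dyadic}}\Big(\sum_{t\in I}x_tw_{tk}\Big)^2,\qquad \mathcal Q_m(x)=\mathcal Q(x^{[m]})+\mathcal Q(A_mx)+\mathcal Q(B_mx).$$

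Since $\sum_tw_{tk}^2\lesssim1$, their traces are $\lesssim\sum_k\lambda_k\lesssim\varepsilon^2\chi$. Thus $\mathcal Q_m$ has $\lesssim\varepsilon\chi$ eigenvalues larger than $\varepsilon$.

The *label* of the run consists of the following data. Real numbers are rounded down to multiples of $\sigma^3$.

1. The integers $J_k$.
2. For each $m$, the coordinates of $\phi^{[m]}$ along the eigenvectors of $\mathcal Q_m$ whose eigenvalues exceed $\varepsilon$. An orthonormal eigenbasis is fixed for each value of $(J_k)$.
3. For each $k$ with $J_k\ge1$, a set of *checkpoints* and the values of $\Gamma^k$ at them. The checkpoints are $0$, $M$, and both ends of each step at which the running sum of $\omega_t^2$ first reaches a fraction $l/J_k$ of its total, $1\le l\le J_k$.

Encode the first item by listing each index $k$ exactly $J_k$ times. A label is then a word of length $\lesssim\varepsilon\chi$ over an alphabet of size $e^{O(\Lambda)}$. For large $C_0$, there are at most $e^\chi$ labels.

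*Step 2) Runs with the same label differ almost linearly.* Take two quiet runs with the same label, and mark the second by a prime. Put

$$\Delta=\phi-\phi',\quad D=Z(\Delta),\quad e=\Gamma-\Gamma',\quad d=g-g'=D+e,\quad \Sigma_m=\|\Delta^{[m]}\|^2 .$$

Fix $m$, stop all paths at time $t_m$, and set $\mathcal E=\varepsilon\Sigma_m+\sigma^5$. We prove that, for $\psi=A_m\Delta$ and for $\psi=B_m\Delta$,

$$\Big|\sum_t\psi_t\big(\langle w_t,HD_t\rangle-\eta\Delta_t\big)\Big|\lesssim\mathcal E. \tag{17}$$

The second item of the label gives $\mathcal Q_m(\Delta)\le\varepsilon\Sigma_m+\sigma^6\,\mathrm{tr}\,\mathcal Q_m\le\mathcal E$. By (9) and (10), each $x\in\{\Delta^{[m]},A_m\Delta,B_m\Delta\}$ satisfies

$$\varepsilon\|x\|^2+\sum_k(\varepsilon+\lambda_k)\|Z^k(x)\|_{\rm var}^2\lesssim\mathcal E. \tag{18}$$

We next bound $e$. Let $\rho_k=|g_{0k}|+X_k+X_k'$, so that $\sum_k\rho_k^2\lesssim1$. Let $\tilde\Delta_t^2=\sum_{\tau\preceq t}\Delta_\tau^2$, so that $\sum_{t\le t_m}\tilde\Delta_t^2\lesssim\Sigma_m$. The coefficients in (12) vanish to second order at $\phi=0$. Hence

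$$|e_{tk}-e_{t-1,k}|\lesssim\rho_k(\omega_t+\omega_t')\tilde\Delta_t+\omega_t^2\|d^k\|_{\rm var}. \tag{19}$$

Suppose that $J_k\ge1$. At the common checkpoints, $|e^k|\le\sigma^3$. On an interval of more than one step between consecutive checkpoints, the sum of $\omega_t^2+\omega_t'^2$ is $\lesssim\delta/J_k$.

Subtract from $e^k$ its value at the latest checkpoint. The subtracted path has squared norm at most $CM\sigma^6$. The remainder vanishes at every checkpoint. Its squared norm is therefore at most $C$ times the sum of the squared total variations of $e^k$ on the intervals just described. Applying the Cauchy–Schwarz inequality to (19) on each interval gives

$$\|e^k\|_{\rm var}^2\lesssim\frac{\delta\rho_k^2\Sigma_m}{1+J_k}+\delta^2\|d^k\|_{\rm var}^2+M\sigma^6 .$$

For $J_k=0$, the same bound follows by summing (19) over all times.

Substitute $d=D+e$ and absorb the resulting term in $e$ on the left. Using $\lambda_k\le J_k$, $\delta\le\varepsilon^4$, and (18), we get

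$$\sum_k(1+\lambda_k)\|e^k\|_{\rm var}^2\lesssim\varepsilon^3\mathcal E,\qquad \sum_k(1+\lambda_k)\|d^k\|_{\rm var}^2\lesssim\mathcal E/\varepsilon. \tag{20}$$

For $t>n$, the first-order condition for (3) is $\langle r(g_t),u_t\rangle=\eta\sin\theta_t\cos\theta_t$. By (11), it reads

$$\langle r(g_t),w_t\rangle=\eta\phi_t+\mathcal N_t, \tag{21}$$

where

$$\mathcal N_t=\eta\phi_t(\bar\beta_t^{-2}-1)+\sum_{\tau\preceq t}b_\tau\langle r(g_t),g_{\tau-1}\rangle .$$

For any iterates $x,y,z$ of either run, (15), (16), and (20) give

$$\sum_k|a_kx_ky_kz_kd_{tk}|\le|x|_4|y|_4\Big(\sum_k|a_k|z_k^2d_{tk}^2\Big)^{1/2}\lesssim\sqrt{\mathcal E/\varepsilon}.$$

So the inner products in $\mathcal N_t$ differ between the two runs by $\lesssim\sqrt{\mathcal E/\varepsilon}$. They are themselves $\lesssim\varepsilon$ by (15). Over the times $n<t\le t_m$, it follows that

$$\|\mathcal N-\mathcal N'\|\lesssim(\delta+\varepsilon)\sqrt{\Sigma_m}+\sqrt{\delta\mathcal E/\varepsilon}\lesssim\sqrt{\varepsilon\mathcal E}.$$

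By (18), $|\langle\psi,\mathcal N-\mathcal N'\rangle|\lesssim\mathcal E$.

On the left of (21), we have $r(g_t)-r(g_t')=(H+E_t)d_t$. Here $E_t$ is diagonal with entries

$$a_k(g_{tk}^2+g_{tk}g_{tk}'+g_{tk}'^2)-3a_kg_{0k}^2\,1_S(k).$$

The product rule of Lemma 2 gives $\|E^k\|_{\rm var}\le C(\varepsilon+\lambda_k)$. Apply (8) in each coordinate, followed by (18) and (20):

$$\Big|\sum_t\psi_t\big\langle w_t,E_tD_t+(H+E_t)e_t\big\rangle\Big|\lesssim\sum_k\|Z^k(\psi)\|_{\rm var}\Big[(\varepsilon+\lambda_k)\|D^k\|_{\rm var}+(1+\lambda_k)\|e^k\|_{\rm var}\Big]\lesssim\mathcal E .$$

Subtracting (21) for the two runs now proves (17).

We also need the second-order condition for (3). It gives $3\sum_ka_kg_{tk}^2u_{tk}^2\le F(g_t)+\eta$. By (11) and (15), $|w_t-u_t/\beta_t|_4\lesssim\sqrt\delta$. Expanding the square and using (15) and (16), we obtain

$$\langle w_t,Hw_t\rangle\le\eta+\Lambda^{O(1)}\Big(\varepsilon+\sum_k\lambda_kw_{tk}^2\Big),\qquad t>n. \tag{22}$$

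*Step 3) Exponential separation.* Define

$$U=\{(\langle z,w_t\rangle)_{t\le n}:\ z=P_Sz,\ z\perp g_0\}\subset\mathbb R^n .$$

For such $z$, we have $\|\Pi z-z\|\le\sqrt{8N\sigma}\,\|z\|$. Hence $\dim U=|S|-1\ge\max(1,\chi/6)$.

Suppose that the dithers of the two runs differ by an element of $U$, with $\Sigma_0\ge\sigma^4$. We derive a contradiction. Put $q_t=\langle D_t,HD_t\rangle$. Since $D_n=\Pi z$, we have $q_n\ge\Sigma_0/2$. Moreover,

$$q_t-q_{t-1}=2\Delta_t\langle w_t,HD_t\rangle-\Delta_t^2\langle w_t,Hw_t\rangle .$$

Sum this identity over $n<t\le t_m$. Use (17) with $\psi=A_m\Delta$, then (22), and then the bound $\sum_{t\le t_m}\Delta_t^2\sum_k\lambda_kw_{tk}^2\le\mathcal Q_m(\Delta)$. The result is

$$q_{t_m}\ge\frac\eta2\Sigma_m-\Lambda^{O(1)}(\varepsilon\Sigma_m+\sigma^5). \tag{23}$$

For an upper bound, let $m<L$, $y=D_{t_m}$, and $\psi=B_{m+1}\Delta$. Then $q_{t_m}\le5\|P_Sy\|^2$ and $\|\psi\|\le\|P_Sy\|$. Since $y\perp g_0$, (14) gives $\|\Pi P_Sy-P_Sy\|\lesssim\varepsilon^2\|y\|$. Also $\|y\|^2\lesssim\Sigma_m$. Therefore

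$$\|P_Sy\|^2\le\langle P_Sy,Hy\rangle\le\sum_t\psi_t\langle w_t,Hy\rangle+\Lambda^{O(1)}\varepsilon^2\Sigma_m .$$

Replace $y$ by $D_t$ in the last sum. By (8) and (10), applied within block $m+1$, this changes the sum by at most $C\Lambda^{7/2}\|\psi\|(\Sigma_{m+1}-\Sigma_m)^{1/2}$. Applying (17) at index $m+1$ then yields

$$q_{t_m}\le C\Lambda^7(\Sigma_{m+1}-\Sigma_m)+\Lambda^{O(1)}(\varepsilon\Sigma_{m+1}+\sigma^5). \tag{24}$$

Since $\Sigma_m\ge\sigma^4$ and $C_0$ is large, the error terms in (23) and (24) can be absorbed. We get $\Sigma_{m+1}\ge(1+c\Lambda^{-7})\Sigma_m$. Hence $\Sigma_L\ge\sigma^4e^{c\Lambda^2}>1$, which contradicts (7).

*Step 4) Counting.* Let $\mathcal A$ be the set of dithers that produce a quiet run with a given label. By Step 3, no two points of $\mathcal A$ differ by an element of $U$ of norm at least $\sigma^2$.

Take a grid of spacing $2\sigma^2$ in a cube of side $\sigma^{3/2}$ in $U$, with a vertex at the origin. It has at least $\sigma^{-\dim U/3}$ points, all of norm at most $\sigma/N$. The translates of $\mathcal A$ by these points are disjoint and lie in $(1+1/N)[-\sigma,\sigma]^n$. Thus $\mathcal A$ has probability at most $3\sigma^{\dim U/3}$.

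There are at most $\exp(\chi)\le\exp(6\dim U)$ labels. So the probability of a quiet round is at most

$$3\exp\big((6-\Lambda/3)\dim U\big)\le1/10 .\qquad\square$$

### G. Proof of Theorem 1

Fix a leader, and consider its first $\lceil\Lambda^2/\delta\rceil$ rounds. Only the dither can decrease $|f|$. Its total effect over these rounds is at most $CN\sigma\Lambda^2/\delta<N^{-2}/400$.

Suppose that a round starts with $|f|<N^{-2}/100$. As long as this inequality holds, (6) provides a partner with $p_j^2\ge1/(5N^3)$, in the units of part C. By (5), drawing that partner raises $|f|$ above $N^{-2}/100$. So the round reaches this level with probability at least $1/2$. From then on $|f|\ge N^{-2}/200$, and Proposition 3 applies to every round.

Since $|f|\le R$, at most $2\Lambda/\delta$ of these later rounds can multiply $|f|$ by more than $1+\delta$. Each round succeeds, in one of the senses above, with conditional probability at least $1/2$. By comparison with a binomial variable, the leader is accepted within $\lceil\Lambda^2/\delta\rceil$ rounds except with probability $e^{-c\Lambda^2}\le\sigma^2$.

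A round contains $O(n\Lambda^{10})$ rotations. Inserting the two values of $\delta$ gives the stated cost of one row. Summing over the rows gives the total cost, with failure probability at most $N\sigma^2\le\sigma$.

By Lemma 1, the first $N-1$ rows approximate distinct sources to the stated accuracy. The last row has squared mass at most $4N\sigma\le\sqrt\sigma$ on those sources, so it approximates the remaining one. □
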